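# Signal Recovery from Two-Parameter Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Many feature maps for multi-parameter persistent homology use only the barcodes of one-dimensional slices. We show that, on random data, the persistence module can be exponentially more informative than its slices. A Lipschitz signal is observed in independent noise on a periodic $N\times N$ grid, with $O(\log\log N)$ bits per pixel, and the pixels are filtered by a lower and an upper threshold. We prove that the isomorphism class of the $0$-dimensional module determines the signal up to a rigid motion. The error is $\tilde O(N^{-1/4})$ for Gaussian noise and $\tilde O(N^{-1/2})$ for sufficiently wide uniform noise. Up to logarithmic factors, the second rate is optimal even for estimators that see the image itself. Every estimator based on slices has worst-case error at least $1/\mathrm{polylog}\,N$.

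## 1 Introduction

Topological data analysis summarizes a data set by the persistent homology of a filtration, and feature maps pass this summary to learning algorithms. Corbet, Fugacci, Kerber, Landi and Wang [9] constructed such a map for bi-filtrations by combining the barcodes along all lines of positive slope. Their paper closes with an assumption that motivates much of the subject: a second parameter should retain more information about the data, and this should improve learning. We study a precise form of it: *what can be learned from a two-parameter persistence module, and how much of that can be learned from its slices?*

There are reasons to expect little. Persistent homology is unchanged by homeomorphisms of the domain, so it records no positions or lengths. The stability theorem says nothing once the noise is larger than the signal. Slices are known not to determine the module [7], but algebraic examples do not show whether the missing information matters for inference.

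**Our contribution.** We answer the question for the estimation of a Lipschitz signal from one noisy gray-value image. The bi-filtration consists of the pixels whose values lie between two thresholds. It uses no coordinates and no additional data. The estimator receives only the isomorphism class of its $0$-dimensional homology. We prove the following bounds on the worst-case error, in the maximum norm and modulo rigid motions.

| Input of the estimator | Uniform noise | Gaussian noise |
|---|---|---|
| The module (Theorem 6) | $\le N^{-1/2}\,\mathrm{polylog}\,N$ | $\le N^{-1/4}\,\mathrm{polylog}\,N$ |
| The image (Theorem 13) | $\ge N^{-1/2}/\mathrm{polylog}\,N$ | $\ge N^{-1/2}/\mathrm{polylog}\,N$ |
| All slices (Theorem 14) | $\ge 1/\mathrm{polylog}\,N$ | $\ge 1/\mathrm{polylog}\,N$ |

Thus the module recovers the Euclidean geometry of the signal, and for uniform noise it is essentially as good as the raw data. Accuracy $\varepsilon$ requires polynomially many pixels when the module is used. It requires $\exp(\varepsilon^{-\Omega(1)})$ pixels for every method based on slices, including the feature map of [9]. Slices reach polynomial rates only with $\Omega(\log N)$ bits per pixel, and $O(\log N)$ bits suffice (Theorem 15).

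The reconstruction uses the noise. Small connected sets of pixels have essentially unique sets of gray values, and we read these sets from the module by linear algebra. Their overlaps define a graph whose metric is a first-passage percolation on the grid. This metric is close to a norm. We do not know the norm, but its symmetries are enough to determine coordinates.

**Related work.** Besides the kernel of [9], multi-parameter landscapes [23] and the signed measures of [15] are functions of the slices. Embeddings with certified separation are studied in [16]. These works compare feature vectors with modules, whereas we compare modules with the signal behind the data.

Fibers of multi-parameter persistent homology on a fixed complex are studied in [11]. Known injectivity results use whole families of filtrations, such as all height functions [22] or the evolution of a signal under diffusion [18]. For random point clouds, the limiting Betti numbers in the thermodynamic regime depend only on the distribution of the values of the density [24]. The algebraic complexity of $0$-dimensional modules and of random modules is studied in [5] and [4]. To our knowledge, no earlier result recovers a general signal from one unlabeled persistence module, or separates modules from slices by their rates of estimation.

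Several ideas in the proof come from probability. Unique local patterns are the basis of shotgun assembly [17, 10], where each pattern is given together with its internal geometry. Ours are unordered sets. Our choice of thresholds is an enhancement argument in the spirit of [1], proved by domination by a product measure as in [14]. The dyadic estimate in Lemma 9 is familiar from optimal matching [2]. Square-root error bounds for independent first-passage percolation are due to Talagrand [20], Alexander [3] and Tessera [21]. We prove the dependent version that we need with Talagrand's inequality and Burago's path-splitting argument [6].

## 2 Preliminaries

**Signals.** Let $\mathbb T=(\mathbb R/\mathbb Z)^2$ and $\mathbb T_N=(\mathbb Z/N\mathbb Z)^2$. Distances $|x-y|$ refer to the maximum norm. A *signal* is a $1$-Lipschitz function $f:\mathbb T\to[0,1]$. A *rigid motion* of $\mathbb T$ is a map $g(x)=Lx+b$, where $L$ is a signed permutation matrix. We measure errors by
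$$d(f,f'):=\inf_g\|f-f'\circ g\|_\infty .$$

**Images.** We fix the scales
$$\rho:=\lceil\log^2N\rceil,\qquad u:=36\rho^2,\qquad \Lambda:=\rho^4,\qquad K:=\rho^{30}.$$
The exponents are not optimized. The *image* of $f$ assigns to each pixel $x\in\mathbb T_N$ the *color*
$$Y(x):=K^{-1}\lfloor K(f(x/N)+\xi_x)\rfloor .$$
The variables $\xi_x$ are independent and have one of the following known laws:

- *Gaussian noise:* centered, with any fixed variance $\sigma^2>0$.
- *Uniform noise:* uniform on $[0,\sigma]$, with fixed $\sigma>1/(1-p_c)$.

Here $p_c$ is the critical probability of site percolation on $\mathbb Z^2$. Numerically, $1/(1-p_c)\approx2.46$.

We write $\mathbb P_f$ for the law of $Y$. For $t\in[0,1]$, let $\nu_t$ be the law of $K^{-1}\lfloor K(t+\xi_x)\rfloor$, and let $\mathbb P_t$ be the law of independent $\nu_t$-distributed colors on $\mathbb Z^2$.

Throughout, $N$ is sufficiently large. The positive constants $C$ and $\kappa$ depend only on the noise law and may change from line to line. The notation $\tilde O$ hides a fixed power of $\rho$. An event holds *with overwhelming probability* if it fails with probability $N^{-\omega(1)}$, uniformly in $f$. A bound $N^{O(1)}e^{-\kappa\rho}$ suffices for this. For both noise laws and every color $c$,
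$$\nu_t(\{c\})\le C/K,\qquad \|\nu_t-\nu_{t'}\|_1\le C|t-t'|. \tag{1}$$

**Bi-filtrations.** We view $\mathbb T_N$ as a graph in which every pixel has four neighbors. A pixel receives the grade $(-Y(x),Y(x))$, and an edge receives the coordinatewise maximum of the grades of its endpoints. At $(-a,b)$, the sublevel set bi-filtration is the subgraph induced by the pixels with colors in the *window* $W=[a,b]$. We call its components *$W$-clusters*.

Fix any field. The *module* $M$ of the image is the $0$-dimensional homology of this bi-filtration. The space $M_W$ has the $W$-clusters as a basis, and $W\subseteq W'$ induces a map $M_W\to M_{W'}$. An estimator sees $M$ only up to isomorphism, so it does not know these bases.

An edge is present only if both endpoints lie in the window. This differs from the interlevel sets of a piecewise linear interpolation, whose homology is governed by block decompositions [8].

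**Slices.** The *fibered barcode* is the collection of the barcodes along all lines of positive slope, in all homological degrees. It is equivalent to the *rank invariant*, which lists the ranks of all structure maps.

**Percolation.** We use the following classical facts about site percolation on $\mathbb Z^2$ with parameter $p$ [13, 19]; the constants depend on $p$. First, $1/2\le p_c<1$. For $p<p_c$, an open path from the origin to distance $n$ exists with probability at most $Ce^{-\kappa n}$. For $p>p_c$, the rectangle $[-3n,3n]\times[-n,n]$ has an open lengthwise crossing with probability at least $1-Ce^{-\kappa n}$.

## 3 A feature map beyond slices

**Windows.** For a family $\mathcal U$ of windows, let $G_{\mathcal U}$ be the graph of all grid edges whose two colors lie in a common window of $\mathcal U$. We need windows whose clusters are small, but which together percolate.

**Lemma 1.** *There are a family $\mathcal W=\{W_0,\dots,W_k\}$ of windows, a subfamily $\mathcal W^*$, and intervals $I,J\subseteq W_0$ disjoint from $W_1,\dots,W_k$, all depending only on the noise law, such that for every $t\in[0,1]$:*

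1. *$\nu_t(W_i)\le p_c-\kappa$ for all $i$.*
2. *Under $\mathbb P_t$, the graph $G_{\mathcal W^*}$ crosses $[-3n,3n]\times[-n,n]$ lengthwise with probability at least $1-Ce^{-\kappa n}$.*
3. *The masses $\nu_t(W_{i-1}\cap W_i)$, $\nu_t(I)$ and $\nu_t(J)$ are at least $\kappa$, and $\frac{d}{dt}\big(\nu_t(I)/\nu_t(J)\big)\le-\kappa$.*
4. *For uniform noise, $\nu_t(\{c\})$ is independent of $t$ whenever $c$ lies in a window of $\mathcal W^*$.*

This lemma and the other probabilistic estimates (Lemmas 2, 8 and 11) are proved in Appendix A.

**Palettes.** Let $\mathcal U$ be $\mathcal W$ or $\mathcal W^*$. The next notions depend on $\mathcal U$. Two pixels are *linked* if they are joined by a grid path of diameter at most $\rho$ whose colors all lie in one window of $\mathcal U$. A set $U$ of pixels is *coherent* if it is connected by links between its own elements. A coherent set lies in one component of $G_{\mathcal U}$ and has diameter less than $\rho|U|$.

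A *palette* is a set of at least two colors of the form $Y(U)$ with $U$ coherent. We write $\mathcal P_{\mathcal U}$ for the set of palettes. An image is *regular* if it has three properties:

- **(R1)** For $W\in\mathcal W$, every $W$-cluster has diameter at most $\rho$.
- **(R2)** The graph $G_{\mathcal W^*}$ crosses lengthwise every translate of $[-3\rho,3\rho]\times[-\rho,\rho]$ and of $[-\rho,\rho]\times[-3\rho,3\rho]$.
- **(R3)** If $U$ is a union of two coherent sets with at most $3u$ pixels each, then $|U|-|Y(U)|<u$.

**Lemma 2.** *The image is regular with overwhelming probability.*

**The feature map.** Let $S$ be a finite set of at least two colors, each lying in some window of $\mathcal U$. Define
$$V_S:=\bigoplus_{c\in S}M_{\{c\}}\Big/\sum_{W\in\mathcal U}\ker\Big(\bigoplus_{c\in S\cap W}M_{\{c\}}\to M_W\Big),$$
$$\Psi_M(\mathcal U,S):=\dim\bigcap_{c\in S}\operatorname{im}\big(M_{\{c\}}\to V_S\big).$$
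The map $\Psi$ is an additive isomorphism invariant, and each coordinate is computable by Gaussian elimination.

**Lemma 3.** *In a regular image, $S\in\mathcal P_{\mathcal U}$ if and only if $\Psi_M(\mathcal U,S)>0$.*

*Proof.* The direct sum has a basis consisting of the $\{c\}$-clusters with $c\in S$. The kernel belonging to $W$ is spanned by differences of basis elements that lie in the same $W$-cluster. By (R1), two pixels are linked exactly when they lie in a common $W$-cluster for some $W\in\mathcal U$. Hence $V_S$ has a basis consisting of the maximal coherent subsets of $Y^{-1}(S)$.

The image of $M_{\{c\}}$ is spanned by the basis elements that contain the color $c$. The intersection of these images is therefore spanned by the basis elements that contain every color of $S$. Such an element exists if and only if $S$ is a palette. ∎

**Patches.** A *patch* is a coherent set with exactly $u$ colors and at most $3u$ pixels. Two patches $A,B$, possibly equal, are *neighbors* if some coherent set $U$ with at most $3u$ pixels meets both and satisfies $Y(U)=Y(A)\cup Y(B)$.

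In that case $A\cup U\cup B$ has diameter less than $9u\rho\le\Lambda/2$. So in any image, the colors within distance $\Lambda$ of one pixel of $A$ determine whether $A$ is a patch, and determine all its neighbors and their colors.

**Lemma 4.** *In a regular image, the following hold for both families $\mathcal U$.*

1. *A coherent set with at most $2u$ colors has fewer than $3u$ pixels. Two such sets with $u$ common colors intersect.*
2. *Patches $A,B$ are neighbors if and only if $Y(A)\cup Y(B)\in\mathcal P_{\mathcal U}$.*
3. *Every pixel is within distance $\rho$ of a patch. Patches $A\ni x$ and $B\ni y$ are joined by at most $\Lambda(1+|x-y|)$ steps between neighbors.*

*Proof.* (1) A coherent set with at least $3u$ pixels has a coherent subset with exactly $3u$ pixels, which has more than $2u$ colors by (R3). If two sets as in the statement were disjoint, their union would violate (R3).

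(2) Neighbors have this property by definition. Conversely, a coherent set with palette $Y(A)\cup Y(B)$ has fewer than $3u$ pixels and meets $A$ and $B$, by (1).

(3) For each pixel $z$, choose crossings of the two rectangles in (R2) centered at $z$, and call their union the *cross* at $z$. It has $O(\rho^2)$ pixels and comes within $\rho$ of $z$. By planarity, it is connected and meets the crosses at adjacent pixels. So all crosses lie in one component of $G_{\mathcal U}$, which has more than $3u$ pixels. Every pixel of this component lies in a patch: start from the pixel and add adjacent pixels of the graph one at a time until there are $u$ colors. By (1), this happens before there are $3u$ pixels.

Now let $x$ lie in a patch. Its component in $G_{\mathcal U}$ has at least $u>(6\rho-1)^2$ pixels. Hence it contains a path inside $x+[-3\rho,3\rho]^2$ from $x$ to the boundary. Suppose the path ends on the right side; the other cases are symmetric. Its last part crosses $x+[\rho,3\rho]\times[-3\rho,3\rho]$ from left to right, so it meets the cross at $x+(2\rho,0)$.

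We treat $y$ in the same way and follow the crosses along a grid path. This joins $x$ to $y$ in $G_{\mathcal U}$ by a path of length $O(\rho^2(\rho+|x-y|))$. Choose a patch through each of its pixels, and put $A$ and $B$ at the ends of the sequence. Consecutive patches have a coherent union, so they are neighbors by (2). ∎

**Matching images.** Two regular images $Y,Y'$ *match* if they have the same sets $\mathcal P_{\mathcal W}$ and $\mathcal P_{\mathcal W^*}$. By Lemma 3, regular images with isomorphic modules match.

For matching images, a *twin* of a patch of $Y$ is a patch of $Y'$ for the same family and with the same palette. By Lemma 4, twins exist, and twins of neighbors are neighbors. Write $x\sim x'$ if $x$ lies in a $\mathcal W$-patch and $x'$ lies in one of its twins. Note that every $\mathcal W^*$-patch is a $\mathcal W$-patch.

For each pixel $x$, choose a $\mathcal W^*$-patch $A_x$ within distance $\rho$, a twin $A'_x$, and a pixel $\varphi(x)\in A'_x$. Define $\psi$ in the same way with $Y$ and $Y'$ exchanged.

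**Lemma 5.** *The maps $\varphi,\psi$ are $\Lambda^3$-Lipschitz. Moreover, $|\varphi(x)-x'|\le\Lambda^3$ whenever $x\sim x'$, and $|\psi(\varphi(x))-x|\le2\Lambda^3$ for all $x$.*

*Proof.* Let $x\sim x'$ and $y\sim y'$. Passing to twins in Lemma 4(3) gives
$$|x'-y'|\le\Lambda^2(1+|x-y|),$$
and the same holds with the images exchanged. Every $x$ is within distance $\rho$ of a pixel $\bar x$ with $\bar x\sim\varphi(x)$, and likewise for $\psi$. All claims follow. ∎

## 4 Reconstruction

We now prove the main result.

**Theorem 6.** *There are an absolute constant $a$ and an estimator $\hat f$, depending only on the isomorphism class of $M$, such that for every signal $f$, with overwhelming probability,*
$$d(\hat f,f)\le\begin{cases}N^{-1/2}\log^aN&\text{for uniform noise,}\\ N^{-1/4}\log^aN&\text{for Gaussian noise.}\end{cases}$$
*The estimator uses only the feature vector $\Psi_M$.*

We will show that if typical images of two signals match, then $\varphi$ nearly preserves signal values and is nearly a rigid motion.

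**Landmarks.** The required accuracy is much finer than $1/K$, so signal values must be estimated by counting pixels. Since $\varphi$ need not be injective, we first select pixels that correspond bijectively. In this paragraph we use the family $\mathcal W$.

Fix a total order on finite sets of colors. Order nearby pixels lexicographically, using their shortest difference vector. A pixel $x$ is a *landmark* if it lies in a patch $A$ such that
$$(Y(A),x)\le(Y(B),y)$$
lexicographically, for every neighbor $B$ of $A$ and every $y\in B$ with $Y(y)=Y(x)$. This rule is translation invariant and uses only the colors within distance $\Lambda$ of $x$.

**Lemma 7.** *For matching images, there is a color-preserving bijection $x\mapsto x'$ between their landmarks such that $x\sim x'$.*

*Proof.* Call $(S,c)$ *minimal* if $S$ is a palette of size $u$ containing $c$, and $S\le S'$ for every palette $S'\ni c$ of size $u$ for which $S\cup S'$ is a palette. By Lemma 4, a landmark $x$ with patch $A$ gives a minimal pair $(Y(A),Y(x))$. This pair does not depend on $A$, because any two patches through $x$ are neighbors.

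Conversely, let $(S,c)$ be minimal. The patches with palette $S$ are mutual neighbors. The first pixel of color $c$ in their union is the unique landmark that gives $(S,c)$. So landmarks correspond bijectively to minimal pairs, and these depend only on $\mathcal P_{\mathcal W}$. ∎

For $D\in\{I,J\}$, let $Z_D(x)$ indicate that $x$ is a landmark with color in $D$. Put $h_D(t):=\mathbb E_tZ_D(0)$ and $q(t):=h_I(t)/h_J(t)$.

**Lemma 8.** *For $t,t'\in[0,1]$, we have $h_J(t)\ge\kappa/u$ and $|q(t)-q(t')|\ge\kappa|t-t'|$. Moreover, with overwhelming probability, every square $Q$ of $s\times s$ pixels satisfies*
$$\Big|\sum_{x\in Q}\big(Z_D(x)-\mathbb E_fZ_D(x)\big)\Big|\le\Lambda^3s\qquad(D=I,J). \tag{2}$$

**Lemma 9.** *There is an absolute constant $m\ge1$ with the following property. If $Y,Y'$ match and satisfy (2) for the signals $f,f'$ respectively, then for all $x$,*
$$|f(x/N)-f'(\varphi(x)/N)|\le\epsilon:=\Lambda^mN^{-1/2}.$$

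*Proof.* Fix $x_0$, and put $t=f(x_0/N)$, $t'=f'(\varphi(x_0)/N)$ and $r=\sqrt N$. Consider the test functions
$$\chi'(y):=\max\{0,1-|y-\varphi(x_0)|/r\},\qquad\chi:=\chi'\circ\varphi .$$
By Lemma 5, both are $\lambda$-Lipschitz with $\lambda=\tilde O(1/r)$. They vanish outside squares around $\varphi(x_0)$ and $x_0$, respectively, of side $s=2^j=\tilde O(r)$. Corresponding landmarks satisfy $|\chi(x)-\chi'(x')|\le\Lambda^3/r$, and only $\tilde O(r^2)$ of them contribute. Hence
$$\sum\chi Z_D=\sum\chi'Z'_D+\tilde O(r), \tag{3}$$
where $Z'_D$ refers to $Y'$.

Let $\chi_i$ be obtained by averaging $\chi$ over the dyadic subsquares of side $2^i$. Then $\chi_i-\chi_{i+1}$ is constant on these subsquares and bounded by $2^{i+1}\lambda$. Telescoping and (2) give
$$\Big|\sum\chi\,(Z_D-\mathbb E_fZ_D)\Big|\le\Lambda^3s+\sum_{i<j}(s/2^i)^2\cdot2^{i+1}\lambda\cdot\Lambda^32^i=\tilde O(r).$$
On the support of $\chi$, (1) and locality give $\mathbb E_fZ_D=h_D(t)+\tilde O(r/N)$. The same estimates hold for $\chi'$. Since $r^3/N=r$, equation (3) becomes
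$$h_D(t)\sum\chi=h_D(t')\sum\chi'+\tilde O(r)\qquad(D=I,J).$$
We eliminate $\sum\chi$ and use $\sum\chi'\ge\kappa r^2$ to obtain
$$h_I(t')h_J(t)-h_J(t')h_I(t)=\tilde O(1/r).$$
Lemma 8 now gives $|t-t'|=\tilde O(1/r)$. ∎

**Passage times.** In this paragraph we use the family $\mathcal W^*$. Given colors on $\mathbb T_N$ or on $\mathbb Z^2$, form a graph whose vertices are the pixels and the patches. Neighboring patches are joined by an edge of length $1$. Adjacent pixels are joined by an edge of length $\Lambda$, and so is each patch to each of its pixels. Let $T$ be the shortest path metric.

**Lemma 10.** *If $Y,Y'$ match and have metrics $T,T'$, then $T'(\varphi(x),\varphi(y))\le T(x,y)+\Lambda^2$.*

*Proof.* We have $T(A_x,A_y)\le T(x,y)+O(\Lambda\rho)$. Consider a part of a path that leaves a patch at a pixel $z_1$, visits only pixels, and enters a patch at $z_2$. It has length at least $\Lambda(2+|z_1-z_2|)$, so Lemma 4(3) provides a shorter route. A shortest path from $A_x$ to $A_y$ therefore visits only patches. Passing to twins gives $T'(A'_x,A'_y)\le T(A_x,A_y)+1$, and the claim follows. ∎

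With $\epsilon$ as in Lemma 9, define
$$R:=N/\Lambda^3\ \text{ for uniform noise},\qquad R:=1/(\epsilon\Lambda^3)\ \text{ for Gaussian noise}.$$

**Lemma 11.** *There are norms $\mu_t$ on $\mathbb R^2$, for $t\in[0,1]$, which are invariant under signed permutations and satisfy $\mu_t(z)\ge|z|/\Lambda$, such that with overwhelming probability*
$$|T(x,x+z)-\mu_t(z)|\le\Lambda^9\sqrt R \tag{4}$$
*for all pixels $x$, all $z\in\mathbb Z^2$ with $|z|\le R$, and all $t\in[0,1]\cap N^{-1}\mathbb Z$ with $|t-f(x/N)|\le2\epsilon$. The norms do not depend on $f$.*

**Rigidity.** An image is *typical for $f$* if it is regular and satisfies (2) and (4).

**Lemma 12.** *If $Y$ is typical for $f$, $Y'$ is typical for $f'$, and the images match, then $d(f,f')=\tilde O(R^{-1/2})$.*

*Proof.* We first lift $\varphi$ to the plane. Assign to each oriented grid edge $(x,y)$ the shortest integer vector representing $\varphi(y)-\varphi(x)$. The sum around a unit square lies in $N\mathbb Z^2$ and has norm at most $4\Lambda^3<N$, so it vanishes. This gives a $\Lambda^3$-Lipschitz lift $\tilde\varphi:\mathbb Z^2\to\mathbb Z^2$ and an integer matrix $L$ with
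$$\tilde\varphi(x+Nv)=\tilde\varphi(x)+NLv\qquad(v\in\mathbb Z^2).$$
Lift $\psi$ in the same way, with matrix $L'$. By Lemma 5, $\tilde\psi(\tilde\varphi(x))-x$ stays within $2\Lambda^3$ of $N\mathbb Z^2$ and changes by $\tilde O(1)$ along an edge. It is therefore bounded. Hence $L'L$ is the identity and $\det L=\pm1$.

Let $v,v'$ both belong to $\{\pm e_1,\pm e_2\}$, or both to $\{(\pm1,\pm1)\}$. For an integer $0\le s\le R/\Lambda^3$, put $z=\tilde\varphi(x+sv)-\tilde\varphi(x)$, so that $|z|\le R$. Let $t$ be a point of $N^{-1}\mathbb Z$ nearest to $f(x/N)$. By Lemma 9, estimate (4) applies with this $t$ both at $x$ in $Y$ and at $\varphi(x)$ in $Y'$. Together with Lemma 10, it gives
$$\mu_t(z)\le s\,\mu_t(v)+3\Lambda^9\sqrt R .$$
Reflection in the line $\mathbb Rv'$ preserves $\mu_t$, and $\mu_t(v')=\mu_t(v)$. Averaging $z$ with its reflection shows that
$$\mu_t(z)\ge\frac{\langle z,v'\rangle}{\langle v,v\rangle}\,\mu_t(v).$$
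Thus $\langle z,v'\rangle\le s\langle v,v\rangle+6\Lambda^{10}\sqrt R$. The norm no longer appears, so we can add up $O(N\Lambda^3/R)$ such inequalities along a line. For all $x$ and all integers $0\le s\le N$, this yields
$$\langle\tilde\varphi(x+sv)-\tilde\varphi(x),v'\rangle\le s\langle v,v\rangle+\Delta,\qquad\Delta=\tilde O(N/\sqrt R). \tag{5}$$

Take $s=N$. Since $\Delta<N$, integrality gives $\langle Lv,v'\rangle\le\langle v,v\rangle$. The axis directions show that all entries of $L$ lie in $\{0,\pm1\}$. Four non-zero entries would make $\det L$ even. With three non-zero entries, suitable diagonal directions would give $\langle Lv,v'\rangle=3>2$. So $L$ is a signed permutation matrix.

The function $w(x):=L^{-1}\tilde\varphi(x)-x$ is $N$-periodic. Taking $v'=Lv$ in (5) gives $\langle w(x+sv)-w(x),v\rangle\le\Delta$. Applying this also from $x+sv$ to $x+Nv$, we obtain
$$|\langle w(x+sv)-w(x),v\rangle|\le\Delta .$$
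The directions $e_1$ and $e_2$ show that $w(x)=(\alpha(x_2),\beta(x_1))+O(\Delta)$, where $\alpha(x_2)=w_1(0,x_2)$ and $\beta(x_1)=w_2(x_1,0)$. The direction $(1,1)$ then gives
$$\alpha(x_2)+\beta(x_1)=\alpha(x_2+s)+\beta(x_1+s)+O(\Delta).$$
Averaging over $s$ modulo $N$ shows that $\alpha(x_2)+\beta(x_1)$ is constant up to $O(\Delta)$. Hence so are $\alpha$ and $\beta$.

We have shown that $\tilde\varphi(x)=Lx+b+O(\Delta)$ for a fixed $b$. Lemma 9 and the Lipschitz property of the signals give $d(f,f')\le\epsilon+O(\Delta/N)$. ∎

**The estimator.** Given $\Psi_M$, choose a signal $f'$ and an image $Y'$ that is typical for $f'$ and whose palettes, for both families, are exactly the sets at which $\Psi_M$ is positive. Return $\hat f=f'$. If there is no such pair, return $0$. There are only countably many images, so these choices can be fixed in advance.

*Proof of Theorem 6.* By Lemmas 2, 8 and 11, the image $Y$ is typical for $f$ with overwhelming probability. In that case $(f,Y)$ is an admissible pair by Lemma 3, so the estimator finds some pair $(f',Y')$. The two images match, and Lemma 12 gives the claimed bounds. ∎

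The module does not have to be known exactly. Modules of images are constant on the half-open cells of the grid $K^{-1}\mathbb Z^2$. A $\delta$-interleaving between two of them with $2\delta<1/K$ restricts to an isomorphism at the grid points. So Theorem 6 remains valid if the estimator receives any module at interleaving distance less than $1/(4K)$ from $M$.

## 5 Optimality and the limits of slices

We first show that, for uniform noise, access to the image improves Theorem 6 by logarithmic factors at most.

**Theorem 13.** *For either noise law and every estimator $\hat f$ based on the image, there is a signal $f$ such that $d(\hat f,f)\ge\kappa K^{-1/4}N^{-1/2}$ with probability at least $1/3$.*

*Proof.* We use Le Cam's two-point argument. Choose $t\in[0,1/2]$ such that $t$ and $t+\sigma$ have distance at least $1/(5K)$ from $K^{-1}\mathbb Z$. For $0\le h\le1/(5K)$, the $\chi^2$-divergence of $\nu_{t+h}$ from $\nu_t$ is $O(Kh^2)$. For Gaussian noise, it is at most $e^{h^2/\sigma^2}-1$. For uniform noise, only the two extreme colors change their mass; each has mass at least $1/(5K\sigma)$ and changes by $h/\sigma$.

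Let $f_0\equiv t$ and $f_1(x)=t+\max\{0,\delta-|x|\}$, where $\delta=\kappa K^{-1/4}N^{-1/2}$. Then $d(f_0,f_1)=\delta$, and the signals differ on $O(N^2\delta^2)$ pixels. The $\chi^2$-divergence between the image laws is at most $\exp(CKN^2\delta^4)-1$. For small $\kappa$, their total variation distance is thus at most $1/3$. The events $d(\hat f,f_i)<\delta/2$ are disjoint, so for some $i$ this event has $\mathbb P_{f_i}$-probability at most $2/3$. ∎

In the next theorem the quantization is arbitrary.

**Theorem 14.** *Let $K\ge1$ be any integer, possibly depending on $N$. For every estimator $\hat f$ based on the fibered barcode, there is a signal $f$ such that, with overwhelming probability,*
$$d(\hat f,f)\ge\frac1{16K^2\rho^3}.$$

*Proof.* With overwhelming probability, all colors lie in $[-\rho,\rho]$. For such images, the rank invariant is determined by $O((K\rho)^4)$ integers between $0$ and $2N^2$. The estimator therefore has at most $\exp(K^4\rho^5)$ outputs on these images.

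Put $n=K^2\rho^3$ and divide $\mathbb T$ into $n^2$ squares. Placing a pyramid of height $1/(2n)$ on each square of an arbitrary subset gives $2^{n^2}$ signals. Any two of them differ by $1/(2n)$ in the maximum norm.

Suppose that an output $\hat f$ and one of these signals satisfy $d(\hat f,f)<1/(16n)$. Rounding the translation gives $\|\hat f-f\circ g\|_\infty<1/(8n)$, where $g$ belongs to a fixed set of $8(16n)^2$ rigid motions. For given $\hat f$ and $g$, at most one signal of the family has this property. Since
$$8(16n)^2\exp(K^4\rho^5)<2^{n^2},$$
some signal is at distance at least $1/(16n)$ from every output. ∎

For $K=\rho^{30}$, the error is at least $\kappa\log^{-126}N$. This applies to the feature map of [9] for every choice of rectangle and one-parameter feature map, followed by any learning algorithm. A polynomial rate from slices requires $K=N^{\Omega(1)}$. Conversely, a polynomial resolution suffices.

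**Theorem 15.** *Let $K=\rho^{30}$, and suppose that the image is recorded with a multiple $K'\ge N^5$ of $K$ in place of $K$. Then an estimator based on its fibered barcode attains the bounds of Theorem 6 with probability $1-O(1/N)$.*

*Proof.* With probability $1-O(1/N)$, all recorded colors are distinct and the image rounded down to $K^{-1}\mathbb Z$ is regular. Fix a window $W$. For an interval $D\subseteq W$, the rank invariant gives the number $r(D)$ of $W$-clusters that have a color in $D$. In particular, it determines which colors occur. For colors $a<b$ in $W$,
$$r([a,b))+r((a,b])-r([a,b])-r((a,b))$$
counts the $W$-clusters that contain $a$ and $b$ but no color between them.

Since the colors are distinct, these numbers determine the partition of the colors into $W$-clusters. Every window of the rounded image corresponds to an interval of recorded colors. We thus know all links of the rounded image, with pixels named by their recorded colors. This determines $\mathcal P_{\mathcal W}$ and $\mathcal P_{\mathcal W^*}$, which is all that the estimator uses. ∎

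## 6 Conclusions and future developments

For noisy images, a second parameter retains enough information to recover the signal together with its geometry. At polylogarithmic resolution, this information lies in the part of the module that slices do not see. The additive features $\Psi$ expose it.

Our results are asymptotic, and we do not claim that the estimator is efficient. Finding an efficient one is the natural next step. It also remains open whether the Gaussian rate can be improved to $\tilde O(N^{-1/2})$, and whether a constant number of colors suffices. Planarity and periodicity enter through Lemmas 4 and 12, so volume data and images with boundary need further arguments. Finally, we do not treat the sublevel set bi-filtration of two independent channels, or one-parameter barcodes at unlimited precision.

## Appendix

## A Details on the Proof of Theorem 6

**Overview.** It remains to prove Lemmas 1, 2, 8 and 11. We work mostly under the homogeneous laws $\mathbb P_t$ and then transfer the estimates to $\mathbb P_f$.

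**Choosing the windows.**

*Proof of Lemma 1.* Let $\eta>0$ be a small constant. Quantization changes the mass of an interval by $O(1/K)$, which is negligible compared with $\eta$.

For uniform noise, choose $1<b<a<\sigma(1-p_c)$ and set
$$W_0=[0,a+\eta],\qquad W_1=[a,a+\sigma(p_c-\eta)],\qquad W_2=W_1+2\sigma\eta .$$
Let $\mathcal W^*=\{W_1,W_2\}$, $I=[0,b]$ and $J=(b,a)$. The closures of $W_1$, $W_2$ and $J$ lie in $(1,\sigma)$, where $t+\xi_x$ has density $1/\sigma$ for every $t$. Moreover, $(a+\eta)/\sigma<1-p_c\le p_c$, and $\nu_t(I)$ has derivative $-1/\sigma$. This proves parts 1, 3 and 4.

For Gaussian noise, choose $\ell$ with $\mathbb P(|\xi_x|\le\ell)=p_c-\eta$. Let $\mathcal W^*=\mathcal W$ consist of the windows $W_i$ of radius $\ell$ with centers $-1+i\eta^2\in[-1,2]$. Part 1 holds because a centered interval has the largest Gaussian mass. Choose non-degenerate intervals $I,J\subseteq W_0\setminus W_1$ at positive distance, with $I$ to the left of $J$. For $D=I,J$,
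$$\frac d{dt}\log\nu_t(D)=\sigma^{-2}\,\mathbb E_t[\xi_0\mid Y(0)\in D].$$
This value is smaller for $I$ than for $J$ by a positive constant. The masses in part 3 are bounded below because the Gaussian density is positive. This proves part 3.

We turn to part 2. For each $t$, there are $W,W'\in\mathcal W^*$ with
$$p:=\nu_t(W\cup W')\ge p_c+\eta/2,\qquad\nu_t(W\setminus W'),\ \nu_t(W'\setminus W)=O(\eta),$$
where the implied constant does not depend on $\eta$. For uniform noise, take $W_1$ and $W_2$. For Gaussian noise, choose $\ell'=O(\eta)$ with $\mathbb P(|\xi_x|\le\ell+\ell')=p_c+\eta$, and take centers within $\eta^2$ of $t\pm\ell'$.

Take independent Bernoulli variables $\alpha_x$ and $\beta_x$ for each pixel, and $\zeta_{xy}$ for each ordered pair of adjacent pixels. Their parameters are, respectively,
$$p,\qquad\frac{\nu_t(W'\setminus W)}{\nu_t(W')}=O(\eta),\qquad\Big(\frac{\nu_t(W\setminus W')}p\Big)^{1/4}=O(\eta^{1/4}).$$
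We sample $Y(x)$ from $\nu_t$, conditioned according to the first of the following rules that applies:

- If $\alpha_x=0$, then $Y(x)\notin W\cup W'$.
- If $\zeta_{xy}=1$ for all four $y$, then $Y(x)\in W\setminus W'$.
- If $\beta_x=1$, then $Y(x)\in W'\setminus W$.
- Otherwise, $Y(x)\in W\cap W'$.

The resulting colors have law $\mathbb P_t$. Call $x$ *open* if $\alpha_x=1$ and $\beta_x\zeta_{yx}=0$ for all adjacent $y$. Different pixels use different variables, so they are open independently. Each is open with probability at least $p-O(\eta^{5/4})\ge p_c+\eta/4$.

If $x,y$ are adjacent with $Y(x)\in W'\setminus W$ and $Y(y)\in W\setminus W'$, then $\beta_x\zeta_{yx}=1$, and $x$ is not open. Hence every edge between open pixels belongs to $G_{\mathcal W^*}$. The supercritical crossing estimate proves part 2. ∎

**Change of measure.** Let $E$ be an event determined by the colors in a square $Q$ of side less than $N/2$. Suppose that $E$ does not distinguish between colors lying outside all windows of $\mathcal W^*$. For Gaussian noise, suppose also that $\sum_{x\in Q}(f(x/N)-t)^2\le\sigma^2$. Then
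$$\mathbb P_f(E)\le2\sqrt{\mathbb P_t(E)}. \tag{6}$$
For uniform noise, the two probabilities are equal by Lemma 1(4). For Gaussian noise, the likelihood ratio of the unquantized values has second moment $\exp\big(\sigma^{-2}\sum_Q(f(x/N)-t)^2\big)\le e$, and (6) follows from the Cauchy–Schwarz inequality.

**Regularity.**

*Proof of Lemma 2.* By Lemma 1(1), the pixels with colors in a fixed window are dominated by subcritical percolation. This gives (R1).

For (R2), fix a rectangle and let $t$ be the signal value at its center. The signal differs from $t$ by $O(\rho/N)$ on the surrounding square. So Lemma 1(2) and (6) bound the failure probability by $Ce^{-\kappa\rho}$, and we take a union bound.

For (R3), traverse a spanning tree of a coherent set with at most $3u$ pixels. This lists the set as a sequence of $6u$ pixels, with repetitions allowed, in which consecutive pixels have distance at most $\rho$. So there are at most $N^4(3\rho)^{24u}$ candidates for $U$. Reveal the colors of a fixed candidate one at a time. By (1), the probability that at least $u$ of them repeat an earlier color is at most $2^{6u}(6uC/K)^u$. The union bound is $N^4(C\rho^{26}/K)^u=N^{-\omega(1)}$. ∎

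**Counting landmarks.**

*Proof of Lemma 8.* Let $\mathcal E$ be the event that two pixels of $[-\Lambda,\Lambda]^2$ have the same color. Let $\mathcal A$ be the event that the origin lies in a coherent set of $u$ pixels.

Outside $\mathcal E$, the origin is a landmark if and only if $\mathcal A$ holds. Indeed, $\mathcal A$ then says that some patch contains the origin. Choose such a patch with the smallest palette. Any neighbor containing the color $Y(0)$ contains the origin, so the landmark condition is satisfied.

The event $\mathcal A$ depends only on which windows contain each color. Hence $\theta(t):=\mathbb P_t(\mathcal A\mid Y(0)\in D)$ is the same for $D=I$ and $D=J$, and
$$h_D(t)=\nu_t(D)\,\theta(t)+e_D(t).$$
Here $e_D(t)$ is the expectation of a fixed function of the colors in $[-\Lambda,\Lambda]^2$, which is bounded by $1$ in absolute value and vanishes outside $\mathcal E$.

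By (1), $\mathbb P_t(\mathcal E)=O(\Lambda^4/K)$. The same bound holds if one color is prescribed and each of the others has law $\nu_t$ or $\nu_{t'}$. Changing the law from $\nu_t$ to $\nu_{t'}$ one pixel at a time, we obtain
$$|e_D|=O(\Lambda^4/K),\qquad\operatorname{Lip}(e_D)=O(\Lambda^6/K),\qquad\operatorname{Lip}(\theta)=O(\Lambda^2).$$

Next we show that $\theta\ge\kappa/u$. Apply Lemma 1(2) with $n=u$. A crossing has $2u+1$ possible starting points. By translation invariance, with probability at least $\kappa/u$ there is a path of $u$ distinct pixels in $G_{\mathcal W}$ that starts at $(k+1,0)$ and stays in the half-plane $x_1\ge k+1$. Condition on the colors in this half-plane, and suppose that $Y(k+1,0)\in W_j$. We require
$$Y(i,0)\in W_{i-1}\cap W_i\ \ (1\le i\le j),\qquad Y(i,0)\in W_j\ \ (j<i\le k).$$
By Lemma 1(3), this has probability at least $\kappa$. It connects the path to the origin when $Y(0)\in W_0$. Hence $\theta\ge\kappa/u$.

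It follows that the maximum and the Lipschitz constant of $|e_D/\theta|$ and $e_D/\theta$, respectively, are $O(\Lambda^6u^2/K)=O(\rho^{-2})$. Therefore $h_J\ge\kappa/u$, and
$$q=\frac{\nu_t(I)+e_I/\theta}{\nu_t(J)+e_J/\theta}$$
differs from $\nu_t(I)/\nu_t(J)$ by a function with Lipschitz constant $O(\rho^{-2})$. Lemma 1(3) gives the bound on $q$.

To prove (2), partition $Q$ greedily into $O(\Lambda^2)$ classes whose pixels have mutual distances greater than $2\Lambda$. Within a class, the variables $Z_D(x)$ are independent. By Hoeffding's inequality, their sum deviates from its mean by more than $s\sqrt\rho$ with probability at most $2e^{-2\rho}$. A union bound over all classes and squares completes the proof. ∎

**Approximating passage times by a norm.** We use two classical results.

The first is a standard form of Talagrand's convex distance inequality [20, Thm. 4.1.1]. Let $F$ be a function on a finite product of probability spaces. Suppose that for every $\omega$ there is a set $\Gamma(\omega)$ of at most $n$ coordinates such that, for all $\omega'$,
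$$F(\omega')\le F(\omega)+b\,\#\{i\in\Gamma(\omega):\omega'_i\ne\omega_i\}.$$
Then $F$ deviates from its median by at least $s$ with probability at most $4e^{-s^2/(4b^2n)}$.

The second is the Hobby–Rice theorem [12], applied to the two coordinates of a velocity. It states that a polygonal path in $\mathbb R^2$ with total increment $2z$ can be cut into three consecutive pieces, possibly trivial, such that the middle piece has increment $z$.

*Proof of Lemma 11.* Represent each patch by one of its pixels. Every edge has length at least $1$ and moves the representative by at most $\Lambda$. Hence, for pixels $x,y$,
$$|x-y|/\Lambda\le T(x,y)\le2\Lambda|x-y|. \tag{7}$$
A shortest path from $x$ to $y$ thus has at most $2\Lambda|x-y|$ edges and stays within $2\Lambda^2|x-y|$ of $x$. The value $T(x,y)$ is determined by the colors within $3\Lambda^2|x-y|$ of $x$. We first work under $\mathbb P_t$ and put $\tau(z):=\mathbb E_tT(0,z)$.

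*Concentration.* Fix $z\ne0$ and a coloring $\omega$, and choose a shortest path $\gamma$ from $0$ to $z$. Let $\Gamma(\omega)$ consist of the pixels within $\Lambda$ of the representatives of its vertices. It has $O(\Lambda^3|z|)$ elements.

The vertices of $\gamma$ whose representatives lie within $\Lambda$ of a given pixel have mutual $T$-distances $O(\Lambda^2)$. Since $\gamma$ is shortest, there are $O(\Lambda^2)$ of them. Suppose that $\omega'$ differs from $\omega$ at $j$ pixels of $\Gamma(\omega)$. Then $O(j\Lambda^2)$ vertices of $\gamma$ lie within $\Lambda$ of a changed pixel. All other vertices, and the edges between them, also exist for $\omega'$.

Replace each affected vertex by its representative, and each incident edge by a route through pixels of length $O(\Lambda^2)$. This increases the length by $O(j\Lambda^4)$. Talagrand's inequality therefore applies with $b^2n=O(\Lambda^{11}|z|)$. It also bounds the difference between mean and median by $O(b\sqrt n)$. Thus, for $s\ge1$,
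$$\mathbb P_t\big(|T(0,z)-\tau(z)|>s\Lambda^6\sqrt{|z|}\big)\le4e^{-s^2}. \tag{8}$$

*The norm.* The function $\tau$ is subadditive and invariant under signed permutations. By (7), the limit $\mu_t(z):=\lim_n\tau(nz)/n$ extends to a norm with the required properties, and $\mu_t\le\tau$.

For the reverse inequality, fix $z\neq0$ and put $\delta(z):=\Lambda^8\sqrt{|z|}\log(3|z|)$. Apply (8), with $s=C\sqrt{\log(\Lambda|z|)}$, to all pairs of pixels within $4\Lambda^2|z|$ of the origin. By a union bound, there is a coloring in which every such pair satisfies $|T(x,y)-\tau(y-x)|\le\delta(z)$.

In this coloring, take a shortest path from $0$ to $2z$ and join its representatives by segments. Cut it by the Hobby–Rice theorem, and move the two cut points back to the preceding representatives $x$ and $y$. Both $y-x$ and $x+(2z-y)$ are within $2\Lambda$ of $z$. Subadditivity and (7) give
$$\begin{aligned}2\tau(z)&\le\tau(x)+\tau(y-x)+\tau(2z-y)+O(\Lambda^2)\\&\le T(0,2z)+3\delta(z)+O(\Lambda^2)\\&\le\tau(2z)+5\delta(z).\end{aligned}$$
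Iterating this inequality, we obtain
$$0\le\tau(z)-\mu_t(z)\le\sum_{j\ge0}5\cdot2^{-j-1}\delta(2^jz)=O(\delta(z)).$$
Combined with (8) for $s=\sqrt\rho$, this shows that for fixed $x$ and $|z|\le R$, estimate (4) fails with $\mathbb P_t$-probability at most $4e^{-\rho}$.

*Transfer to the signal.* This failure event is determined by the square $Q$ of radius $3\Lambda^2R\le3N/\Lambda$ around $x$. It does not distinguish between colors outside the windows of $\mathcal W^*$, because such colors take part in no link.

For Gaussian noise, $Q$ has $O(\epsilon^{-2}\Lambda^{-2})$ pixels. On $Q$, the signal differs from $t$ by at most $2\epsilon+3/(\epsilon\Lambda N)\le3\epsilon$. The sum of the squared differences is therefore $O(\Lambda^{-2})\le\sigma^2$.

So (6) applies for both noise laws and bounds the failure probability under $\mathbb P_f$ by $4e^{-\rho/2}$. A union bound over the $O(N^5)$ triples $(x,z,t)$ completes the proof. ∎
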